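# The Exact Coupling of Bi-level Learning Rates: Plain Alternating SGD Is Optimal for Stochastic Min-Max Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating SGD for bi-level optimization has an upper-level learning rate $\alpha$ and a lower-level learning rate $\beta$, and it becomes unstable when they are mismatched. We determine how they must be coupled when the two levels form a min-max problem. If the objective is $\rho$-weakly convex in the upper variable and $\mu$-strongly concave in the lower one, then the method converges as the steps shrink for every fixed ratio with $\beta\mu>\alpha\rho$, and it can fail for every ratio with $\beta\mu<\alpha\rho$. Earlier global analyses required $\beta/\alpha$ of order $\kappa^2$, where $\kappa$ is the condition number. We show that order $\kappa$ suffices.

As a result, the sample complexity of the unmodified method, measured by the gradient of the Moreau envelope, improves from $\kappa^3\epsilon^{-4}$ to $\kappa\epsilon^{-4}$ in the strongly concave case and from $\epsilon^{-8}$ to $\epsilon^{-6}$ in the concave case. Both rates are optimal among zero-respecting algorithms. The proof requires small discounted regret from the lower level, in place of accurate tracking of its solution. It also gives a version with no ratio to tune, and a coupling condition for general smooth bi-level problems.

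## 1 Introduction

Bi-level optimization models adversarial training, robust learning, hyperparameter selection and data distillation. It takes the form

$$
\min_{x\in X}F(x)=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)\in\operatorname*{argmin}_{y\in Y}g(x,y), \tag{1}
$$

where $X$ and $Y$ are closed and convex. Let $h_g$ be a stochastic gradient of $g$ in $y$, and let $h_f$ be a stochastic hypergradient. The basic method is alternating SGD:

$$
y^{k+1}=\Pi_Y\big(y^k-\beta\,h_g(x^k,y^k)\big),\qquad x^{k+1}=\Pi_X\big(x^k-\alpha\,h_f(x^k,y^{k+1})\big). \tag{2}
$$

Each oracle call uses a fresh sample. When $g=-f$ and $h_f$ estimates $\nabla_xf$, problem (1) is a min-max problem and (2) is stochastic gradient descent ascent (SGDA).

Fan et al. [1] observed that (2) is very sensitive to the pair $(\alpha,\beta)$, and asked whether large rates can be used without tuning. Their line search finds large rates in experiments. Their bi-level guarantee, however, takes enough lower-level steps to keep $y^k$ close to $y^*(x^k)$. The standard analyses of (2) all enforce some form of this tracking, which forces $\alpha$ to be small relative to $\beta$.

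This paper asks: **How large can $\alpha$ be for a given $\beta$, and how fast is alternating SGD at that limit?** We give a sharp answer for min-max problems. For general bi-level problems, we identify the additional term that limits $\alpha$.

### 1.1 Related Work

**Gradient descent ascent.** For smooth strongly concave problems, Lin, Jin and Jordan [2] use $\beta/\alpha=\Theta(\kappa^2)$. They obtain $O(\kappa^2\epsilon^{-2})$ with exact gradients and $O(\kappa^3\epsilon^{-4})$ with stochastic gradients. For concave problems they obtain $O(\epsilon^{-6})$ and $O(\epsilon^{-8})$. Analyses of alternating updates [3, 4, 5] do not improve these orders, and Mahdavinia et al. [6] show tightness of the deterministic bounds for the prescribed step sizes.

Li et al. [7] prove that a ratio $\Theta(\kappa)$ is necessary and sufficient for *local* convergence. Ha [8] shows that ratios $o(\kappa^2)$ can fail if concavity is replaced by the Polyak–Łojasiewicz condition. To our knowledge, the global question under strong concavity was open.

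**Modified algorithms.** The rates $\kappa\epsilon^{-4}$ and $\epsilon^{-6}$ are known for methods with an outer proximal loop [9, 10]. Single-loop methods improve on SGDA by adding an auxiliary anchor variable [5, 11, 12]. With exact gradients, the optimal order is $\sqrt\kappa\,\epsilon^{-2}$ up to logarithms [13, 14]. For general bi-level problems, (2) has complexity $O(\epsilon^{-4})$ up to logarithms [4], and [15] gives tight step sizes for a different single-loop method.

**Adaptive step sizes.** Besides [1], the methods of [16, 17] adjust both rates on smooth problems. They feed lower-level gradient norms into the upper-level step size. In our auto-tuned version the two rules exchange no such information.

**Ideas used here.** The Moreau-envelope step in our proof is due to Davis and Drusvyatskiy [18]. Analyzing games through regret goes back to Freund and Schapire [19]. Exponentially weighted past iterates appear in [11, 20]. Lemma 2 is a discounted form of the auxiliary-sequence argument of Nemirovski et al. [21]. Theorem 5 uses the probabilistic zero-chain technique of [22], which was applied to min-max problems in [13].

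## 2 Summary of Contributions

**An exact threshold.** For min-max problems, the boundary between convergence and failure is $\beta\mu=\alpha\rho$ (Theorems 1 and 4). It involves neither the smoothness of $F$ nor the Lipschitz constant of $y^*$, and both may be infinite.

**Optimal rates for the plain method.** The larger upper-level rate improves the known complexity of (2) in each setting below, with one sample per step.

| Min-max setting | Previous bound [2] | This paper |
|---|---|---|
| smooth, strongly concave, exact gradients | $\kappa^2\epsilon^{-2}$ | $\kappa\,\epsilon^{-2}$ |
| smooth, strongly concave, stochastic | $\kappa^3\epsilon^{-4}$ | $\kappa\,\epsilon^{-4}$ |
| nonsmooth, strongly concave, stochastic | $\tilde O(\epsilon^{-6})$ | $\epsilon^{-4}$ |
| smooth, concave, exact gradients | $\epsilon^{-6}$ | $\epsilon^{-4}$ |
| concave, stochastic | $\epsilon^{-8}$ | $\epsilon^{-6}$ |

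Theorem 5 matches the stochastic rows. Remark 1 explains how the stationarity measures in the first two rows are related.

**Regret in place of tracking.** Put $g^*(x)=\min_{y\in Y}g(x,y)$ and

$$
\mathcal L(x,y)=F(x)-\big(g(x,y)-g^*(x)\big).
$$

Then $F=\max_y\mathcal L(\cdot,y)$ for every bi-level problem, and $\mathcal L=f$ for min-max problems. We compare $x^k$ with its own past, discounted over about $1/(\alpha\rho)$ iterations. Over that period, the lower level only has to perform as well as the best *fixed* $y$. Lower-level SGD does so whenever its own memory, $1/(\beta\mu)$, is the shorter of the two. This is the origin of the threshold.

**Auto-tuning and general bi-level problems.** The argument accepts any lower-level method with small regret. A universal online learner therefore removes the coupling condition (Theorem 2). For general smooth bi-level problems, the condition gains a term that measures how far $h_f$ is from $\nabla_x\mathcal L$ (Theorem 3).

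## 3 Convergence Results

We begin with the assumption shared by all results.

**Assumption 1.** The function $\mathcal L$ is continuous, and $F^*=\inf_XF>-\infty$. For some $\rho>0$, each $\mathcal L(\cdot,y)$ is $\rho$-weakly convex, meaning that $\mathcal L(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex on $X$. Each $g(x,\cdot)$ is $\mu$-strongly convex with $\mu\ge0$. If $\mu=0$, then $Y$ is bounded.

Let $D$ be the diameter of $Y$, and set

$$
\Delta=F(x^0)-F^*,\qquad \Delta_g=g(x^0,y^0)-g^*(x^0),\qquad \Delta_0=\Delta+\Delta_g .
$$

We measure stationarity by the Moreau envelope [18]:

$$
M(x)=\min_{u\in X}\big\{F(u)+\rho\|u-x\|^2\big\},\qquad \mathcal E_K=\frac1K\sum_{k<K}\mathbb E\|\nabla M(x^k)\|^2 .
$$

If $\hat x$ is the minimizer, then $\nabla M(x)=2\rho(x-\hat x)$. This vector is a subgradient at $\hat x$ of $F$ plus the indicator of $X$. Thus $\|\nabla M(x)\|\le\epsilon$ places $x$ within $\epsilon/(2\rho)$ of an $\epsilon$-stationary point. Throughout, $C$ and $c$ denote absolute constants.

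### 3.1 Min-max problems

Here $g=-f$. Subgradients are understood in the weakly convex sense.

**Assumption 2.** The mean of $h_f(x,y)$ is a subgradient of $f(\cdot,y)$ at $x$, and $\mathbb E\|h_f\|^2\le G_x^2$. The mean of $h_g(x,y)$ is a subgradient of $g(x,\cdot)$ at $y$, and one of the following holds:

- (i) $\mathbb E\|h_g\|^2\le G_y^2$;
- (ii) $g(x,\cdot)$ is $L_g$-smooth, $h_g$ has variance at most $G_y^2$, and $\beta\le1/(2L_g)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and run (2) with $\alpha\rho\le1$.*

*(a) If $\beta\mu\ge(1+\eta)^2\alpha\rho$ for some $\eta\in(0,1]$, then*

$$
\mathcal E_K\le\frac{52}{\eta^2}\Big[\frac{\Delta_0}{\alpha K}+\rho\big(\alpha G_x^2+\beta G_y^2\big)\Big].
$$

*(b) If $D<\infty$ and $\alpha\rho K\ge1$, then for every $\mu\ge0$ and every ratio $\beta/\alpha$,*

$$
\mathcal E_K\le72\Big[\frac{\Delta}{\alpha K}+\rho\Big(\alpha G_x^2+\beta G_y^2+\frac{\alpha\rho D^2}{\beta}\Big)\Big].
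$$

Take $\beta=4\alpha\rho/\mu$ in (a), take $\beta=D\sqrt{\alpha\rho}/G_y$ in (b), and optimize $\alpha$. For small $\epsilon$, we reach $\mathcal E_K\le\epsilon^2$ after, respectively,

$$
K=O\Big(\frac{\rho G_x^2\Delta_0}{\epsilon^4}+\frac{\rho^2G_y^2\Delta_0}{\mu\,\epsilon^4}\Big),\qquad
K=O\Big(\frac{\rho G_x^2\Delta}{\epsilon^4}+\frac{\rho^3D^2G_y^2\Delta}{\epsilon^6}\Big). \tag{3}
$$

With exact gradients in case (ii), we have $G_y=0$. Taking $\beta=1/(2L_g)$ in (b) then gives $K=O\big((\rho G_x^2+\rho^2L_gD^2)\Delta\epsilon^{-4}\big)$.

To remove the coupling, we use the online learner UMA of Zhang et al. [23]. It needs a bound $G_y$ on its input vectors $h^0,h^1,\dots$ and the diameter $D$, and it computes $y^k\in Y$ from $h^0,\dots,h^{k-1}$. Their second-order adaptive regret bound gives, for every interval $I\subseteq\{0,\dots,K-1\}$ and every $v\in Y$,

$$
\sum_{k\in I}\langle h^k,y^k-v\rangle\le C\,G_y\Big(D\Lambda+\sqrt{\Lambda\textstyle\sum_{k\in I}\|y^k-v\|^2}\Big),\qquad\Lambda=\log^2(2K). \tag{4}
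$$

**Theorem 2.** *Suppose Assumptions 1 and 2(i) hold, $\mu>0$, and $\|h_g\|\le G_y$ almost surely. Generate $y^k$ by UMA with $h^k=h_g(x^k,y^k)$, and set $x^{k+1}=\Pi_X(x^k-\alpha h_f(x^k,y^k))$. For every $\alpha\le1/\rho$,*

$$
\mathcal E_K\le C\Big[\frac{\Delta}{\alpha K}+\alpha\rho\Big(G_x^2+\frac{\Lambda\rho G_y^2}{\mu}\Big)+\frac{\Lambda\rho G_y^2}{\mu K}\Big].
$$

The lower level knows none of $\mu$, $\rho$ and $\alpha$. With $\alpha=\alpha_0/\sqrt K$, every $\alpha_0>0$ gives $\mathcal E_K=\tilde O(K^{-1/2})$ once $K\ge\alpha_0^2\rho^2$.

### 3.2 General smooth bi-level problems

We now allow general $f$ and $g$, and drop the bounds on gradient norms.

**Assumption 3.** The gradient of $g$ is $L_g$-Lipschitz in $(x,y)$, with $L_g\ge\mu>0$, and each $\mathcal L(\cdot,y)$ is $L_x$-smooth. The estimator $h_g$ is unbiased with variance at most $\sigma_y^2$. The estimator $h_f$ has variance at most $\sigma_x^2$ and satisfies

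$$
\|\mathbb E\,h_f(x,y)-\nabla_x\mathcal L(x,y)\|\le\delta\,\|y-y^*(x)\|+b .
$$

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. Take $\rho$ large enough that each $\mathcal L(\cdot,y)$ is $(\rho/2)$-weakly convex and $\rho\ge90\,\delta(L_g+\delta)/\mu$. Run (2) with*

$$
\beta\mu=8\alpha\rho,\qquad\beta\le\frac1{2L_g},\qquad\alpha\le\min\Big\{\frac1{4L_x},\frac{\mu}{16L_g^2}\Big\}.
$$

*Then*

$$
\mathcal E_K\le C\Big[\frac{\Delta_0}{\alpha K}+\rho\big(\alpha\sigma_x^2+\beta\sigma_y^2\big)+b^2\Big].
$$

Min-max problems with unbiased gradients have $\delta=b=0$. Taking $L_x=L_g=L$ and $\rho=2L$ gives the following.

**Corollary 1.** *Let $f$ be $L$-smooth and $\mu$-strongly concave in $y$, and let $\kappa=L/\mu$. With $\beta=16\kappa\alpha$ and a suitable $\alpha\le1/(32\kappa L)$, SGDA reaches $\mathcal E_K\le\epsilon^2$ after*

$$
K=O\Big(\frac{\kappa L\Delta_0}{\epsilon^2}+\frac{L\Delta_0(\sigma_x^2+\kappa\sigma_y^2)}{\epsilon^4}\Big).
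$$

**Remark 1.** The smooth strongly concave bounds of [2] control $\|\nabla F\|$ at an iterate, which is a stronger measure than ours. To pass from our measure to theirs, one computes $\hat x$ for the output point. This is a single strongly-convex–strongly-concave problem, and its cost is of lower order in $\epsilon$; see [5, 10]. In the other settings, [2] also uses the Moreau envelope.

**Remark 2.** Theorem 3 covers the standard unconstrained setting with bounded variances used in [1, 4]. There $F$ is $L_F$-smooth, and the mean of $h_f$ is within $L_f\|y-y^*(x)\|+b$ of $\nabla F(x)$, where $b$ is the bias of the truncated Neumann series. Hence $\delta\le L_f+L_g$. If $\rho\ge L_F$, then $\|\nabla F\|\le\frac32\|\nabla M\|$. In this worst case we recover the known order $\epsilon^{-4}$; the gain arises when $\delta$ is small.

The term $\delta L_g/\mu$ cannot be removed. For $\ell\ge\mu$, take

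$$
g=\tfrac\mu2y^2-\ell xy,\qquad f=-\tfrac{\delta\ell}{2\mu}x^2+\tfrac{(\ell+\delta)\mu}{2\ell}y^2 .
$$

Then $F$ is strongly convex, and $\mathcal L=\ell xy-\frac\mu2y^2$ is linear in $x$. The implicit hypergradient at $(x,y)$ equals $\nabla_x\mathcal L+\delta(y-y^*(x))$. The linear map (2) has determinant $(1-\beta\mu)(1+\alpha\delta\ell/\mu)$. For small steps, stability therefore requires $\beta\mu\gtrsim\alpha\delta\ell/\mu$.

## 4 Lower Bounds

The first result shows that the threshold in Theorem 1(a) has the right constant.

**Theorem 4.** *For all $\rho,\mu>0$, there is a min-max problem with exact gradients that satisfies Assumptions 1 and 2, has strongly convex $F$, and has the following property. Fix $\tau\in(0,1)$ and let $\beta\mu=\tau\alpha\rho$. For all sufficiently small $\alpha$ and every starting pair other than the solution,*

$$
\liminf_{K\to\infty}\mathcal E_K\ge c_\tau\rho^2,
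$$

*where $c_\tau>0$ depends only on $\tau$.*

The second result concerns *zero-respecting* algorithms [22]. Every query and the output of such an algorithm are supported on coordinates in which an earlier oracle answer was nonzero. Step sizes, momentum and inner loops are otherwise unrestricted.

**Theorem 5.** *Let $\rho,\mu,\bar\Delta>0$ satisfy $G_x^2\ge8\rho\bar\Delta$, $G_y^2\ge4\mu\bar\Delta$ and $\epsilon^2\le\rho\bar\Delta/16$. There is a min-max problem satisfying Assumptions 1 and 2(i), with $\Delta_0\le\bar\Delta$ and $D^2=32\epsilon^2/(\rho\mu)$, on which every zero-respecting algorithm needs at least*

$$
c\,\Big(\frac{\rho G_x^2\bar\Delta}{\epsilon^4}+\frac{\rho^2G_y^2\bar\Delta}{\mu\,\epsilon^4}\Big)
$$

*oracle calls to output a point $x$ with $\mathbb E\|\nabla M(x)\|^2\le\epsilon^2$.*

**Remark 3.** This matches the first bound in (3). For a prescribed $D$ and small $\epsilon$, choosing $\mu=32\epsilon^2/(\rho D^2)$ matches the second. When $\mu\le\rho$, the instance is an $O(\rho)$-smooth quadratic, so the noise term in Corollary 1 is also optimal.

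## 5 Conclusion

For min-max problems, the two learning rates are coupled through the condition $\beta\mu>\alpha\rho$. Within a constant factor of that limit, plain alternating SGD has optimal stochastic complexity. The lower level needs only small discounted regret, which also allows it to tune itself.

Our results do not establish convergence of the BiSLS line search of [1]. They use constant rates chosen for the horizon, and the exact-gradient bounds remain above those of accelerated methods. The exact threshold for $\delta>0$ is open.

## References

1. C. Fan, G. Choné-Ducasse, M. Schmidt, C. Thrampoulidis. BiSLS/SPS: Auto-tune step sizes for stable bi-level optimization. NeurIPS, 2023.
2. T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020. Extended version: Two-timescale gradient descent ascent algorithms for nonconvex minimax optimization. JMLR, 2025.
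3. R. Boţ, A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. SIAM J. Optim., 2023.
4. T. Chen, Y. Sun, W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS, 2021.
5. J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
6. P. Mahdavinia, Y. Deng, H. Li, M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. NeurIPS, 2022.
7. H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. ICML, 2022.
8. J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.
9. H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex–concave min–max optimization: Provable algorithms and applications in machine learning. Optim. Methods Softw., 2022.
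10. X. Zhang, N. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.
11. J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.
12. Q. Hu, Q. Qi, Z. Lu, T. Yang. Single-loop stochastic algorithms for difference of max-structured weakly convex functions. NeurIPS, 2024.
13. H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.
14. S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.
15. Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.
16. X. Li, J. Yang, N. He. TiAda: A time-scale adaptive algorithm for nonconvex minimax optimization. ICLR, 2023.
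17. X. Gong, J. Hao, M. Liu. Adaptive algorithms with sharp convergence rates for stochastic hierarchical optimization. NeurIPS, 2025.
18. D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.
19. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games Econ. Behav., 1999.
20. Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. ICML, 2024.
21. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
22. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
23. L. Zhang, G. Wang, W.-W. Tu, W. Jiang, Z.-H. Zhou. Dual adaptivity: A universal algorithm for minimizing the adaptive regret of convex functions. NeurIPS, 2021.

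## A Proofs of Theorems

### A.1 Useful Lemmas

Fix $\eta\in(0,1]$, and put $r=(1+\eta)\rho$ and $\lambda=\alpha r/(1+\alpha r)$. For $\alpha\rho\le1$,

$$
\frac{\lambda}{\alpha}=r(1-\lambda),\qquad\frac{\alpha\rho}2\le\lambda\le(1+\eta)\alpha\rho. \tag{5}
$$

Each proof attaches a pair $(u^k,v^k)\in X\times Y$ to iteration $k$. Write $\ell_k=\mathcal L(u^k,v^k)$. Define a probability measure on past points and an average payoff by

$$
\pi_0=\mathrm{Dirac}(x^0),\qquad \pi_{k+1}=(1-\lambda)\pi_k+\lambda\,\mathrm{Dirac}(u^k),
$$

$$
\bar\ell_0=F(x^0),\qquad\bar\ell_{k+1}=(1-\lambda)\bar\ell_k+\lambda\ell_k .
$$

The *discounted regret* of the lower level against $v\in Y$ is $Q_k(v)=\int\mathcal L(u,v)\,d\pi_k(u)-\bar\ell_k$. It satisfies

$$
Q_0(v)\le-\frac\mu2\|v-y^*(x^0)\|^2,\qquad Q_{k+1}(v)=(1-\lambda)Q_k(v)+\lambda\big(\mathcal L(u^k,v)-\ell_k\big). \tag{6}
$$

The *spread* of the past around the current iterate is $W_k=\int\|x^k-u\|^2d\pi_k(u)$.

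Under our assumptions, the iterates have finite second moments and all expectations below are finite. We use the standard inequalities for a projected step $z^+=\Pi(z-\gamma p)$ and a feasible point $w$:

$$
\langle p,z^+-w\rangle\le\frac{\|z-w\|^2-\|z^+-w\|^2-\|z^+-z\|^2}{2\gamma}, \tag{7}
$$

$$
\langle p,z-w\rangle\le\frac{\|z-w\|^2-\|z^+-w\|^2}{2\gamma}+\frac\gamma2\|p\|^2. \tag{8}
$$

Lemma 1 is the main step. It converts lower-level regret into upper-level stationarity.

**Lemma 1.** *Let Assumption 1 hold. Suppose that, for all $k$ and $u\in X$,*

$$
\begin{aligned}
\ell_k-\mathcal L(u,v^k)\le{}&\frac{\|x^k-u\|^2-\|x^{k+1}-u\|^2}{2\alpha}+\frac\rho2\|x^k-u\|^2\\
&+\langle\zeta_k,u-x^k\rangle+n_k-\rho\|x^{k+1}-u^k\|^2,
\end{aligned}\tag{9}
$$

*where $\zeta_k$ has mean zero given $x^0,\dots,x^k,u^0,\dots,u^{k-1}$. Suppose also that $Q_k(v)\le R_k$ for all $v\in Y$. Here $n_k$ and $R_k$ are random variables. Put*

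$$
B=\Delta+\mathbb E\Big[R_K+\lambda\sum_{k<K}(R_k+n_k)\Big].
$$

*Then*

$$
\frac{\eta\rho}2\,\mathbb E\Big[W_K+\lambda\sum_{k<K}W_k\Big]\le B,\qquad
\mathcal E_K\le\frac{4\Delta}{\alpha K}+\frac{24\rho B}{\eta\lambda K}. \tag{10}
$$

*Proof.* **Step 1: descent of a potential.** Let $\bar u^k$ be the mean of $\pi_k$, and let $W_k'=\int\|x^{k+1}-u\|^2d\pi_k(u)$. Integrate (9) against $\pi_k$ and use $Q_k(v^k)\le R_k$:

$$
\ell_k-\bar\ell_k\le\frac{W_k-W_k'}{2\alpha}+\frac\rho2W_k+R_k+n_k+\langle\zeta_k,\bar u^k-x^k\rangle-\rho\|x^{k+1}-u^k\|^2 .
$$

Define $V_k=\bar\ell_k+\frac r2W_k$, so that $V_0=F(x^0)$. By the recursions for $\bar\ell_k$ and $\pi_k$,

$$
V_{k+1}-V_k=\lambda(\ell_k-\bar\ell_k)+\frac r2\Big[(1-\lambda)W_k'+\lambda\|x^{k+1}-u^k\|^2-W_k\Big].
$$

Insert the previous bound. The terms in $W_k'$ cancel by (5). The terms in $\|x^{k+1}-u^k\|^2$ have a nonpositive sum because $r\le2\rho$. The coefficient of $W_k$ is $-\lambda(r-\rho)/2$. Therefore

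$$
\mathbb EV_{k+1}\le\mathbb EV_k-\frac{\lambda\eta\rho}2\,\mathbb EW_k+\lambda\,\mathbb E[R_k+n_k]. \tag{11}
$$

**Step 2: a lower bound on the potential.** Apply Jensen's inequality to the convex function $\mathcal L(\cdot,v)+\frac\rho2\|\cdot-x^k\|^2$ and maximize over $v$:

$$
F(\bar u^k)+\frac\rho2\|\bar u^k-x^k\|^2\le\bar\ell_k+R_k+\frac\rho2W_k .
$$

Since $\|\bar u^k-x^k\|^2\le W_k$, this gives

$$
F^*\le\bar\ell_k+R_k+\frac\rho2W_k,\qquad M(x^k)\le\bar\ell_k+R_k+\rho W_k. \tag{12}
$$

In particular, $V_K\ge F^*-R_K+\frac{\eta\rho}2W_K$. Summing (11) proves the first claim.

**Step 3: stationarity.** Apply (9) with $u=\hat x^k$. The definitions of $F$ and $M$ give

$$
\mathcal L(\hat x^k,v^k)\le M(x^k)-\rho\|x^k-\hat x^k\|^2,\qquad
\|x^k-\hat x^k\|^2-\|x^{k+1}-\hat x^k\|^2\le\frac{M(x^k)-M(x^{k+1})}{\rho}.
$$

Hence

$$
\frac\rho2\,\mathbb E\|x^k-\hat x^k\|^2\le\mathbb E\Big[\frac{M(x^k)-M(x^{k+1})}{2\alpha\rho}+M(x^k)-\ell_k+n_k\Big].
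$$

By (12),

$$
M(x^k)-\ell_k\le\frac{\bar\ell_k-\bar\ell_{k+1}}\lambda+R_k+\rho W_k,\qquad
\bar\ell_0-\bar\ell_K\le\Delta+R_K+\frac\rho2W_K .
$$

Sum over $k$, and use $M(x^0)-M(x^K)\le\Delta$ and the first claim:

$$
\frac\rho2\sum_{k<K}\mathbb E\|x^k-\hat x^k\|^2\le\frac\Delta{2\alpha\rho}+\frac B\lambda+\frac\rho\lambda\,\mathbb E\Big[W_K+\lambda\sum_{k<K}W_k\Big]\le\frac\Delta{2\alpha\rho}+\frac{3B}{\eta\lambda}.
$$

Multiplying by $8\rho/K$ proves the second claim. ∎

Lemma 1 evaluates the regret at points that depend on past noise. Lemma 2 supplies a bound that holds for all $v$ at once.

**Lemma 2.** *Let $\nu>0$, and let $P_k$ be random functions on $Y$. Suppose $P_0(v)\le R_0-\frac\nu2\|v-w^0\|^2$ for deterministic $R_0$ and $w^0$, and*

$$
P_{k+1}(v)\le(1-\lambda)P_k(v)+\lambda\Big[\langle\xi_k,v-y^k\rangle-\frac\nu2\|v-y^k\|^2+s_k\Big], \tag{13}
$$

*where $\xi_k$ has mean zero given $y^0,\dots,y^k,\xi_0,\dots,\xi_{k-1}$. Then there are random variables $R_k\ge\sup_vP_k(v)$ with*

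$$
\mathbb ER_{k+1}=(1-\lambda)\mathbb ER_k+\lambda e_k,\qquad e_k=\mathbb E\Big[s_k+\frac{\lambda\|\xi_k\|^2}{2\nu}\Big].
$$

*Consequently,*

$$
\mathbb E\Big[R_K+\lambda\sum_{k<K}R_k\Big]=R_0+\lambda\sum_{k<K}e_k. \tag{14}
$$

*Moreover, (13) holds for $P_k(v)=Q_k(v)+\lambda A\|v-y^k\|^2$, with $A\ge0$, provided that*

$$
\begin{aligned}
\mathcal L(u^k,v)-\ell_k\le{}&A\big(\|v-y^k\|^2-\|v-y^{k+1}\|^2\big)-\Big(\lambda A+\frac\nu2\Big)\|v-y^k\|^2\\
&+\langle\xi_k,v-y^k\rangle+s_k .
\end{aligned}\tag{15}
$$

*Proof.* We show by induction that $P_k(v)\le R_k-\frac\nu2\|v-w^k\|^2$. Put $\bar w=(1-\lambda)w^k+\lambda y^k$. By (13) and convexity of the squared norm,

$$
P_{k+1}(v)\le(1-\lambda)R_k+\lambda s_k-\frac\nu2\|v-\bar w\|^2+\lambda\langle\xi_k,v-y^k\rangle .
$$

Completing the square gives the next bound, with $w^{k+1}=\bar w+\lambda\xi_k/\nu$ and

$$
R_{k+1}=(1-\lambda)R_k+\lambda s_k+\frac{\lambda^2\|\xi_k\|^2}{2\nu}+\lambda\langle\xi_k,\bar w-y^k\rangle .
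$$

The last term has mean zero, because $\bar w$ is determined by $y^0,\dots,y^k,\xi_0,\dots,\xi_{k-1}$. Summing the resulting recursion gives (14). The last assertion follows by substituting (15) into (6). ∎

Lemma 3 describes one lower-level step of (2). Write $h^k=h_g(x^k,y^k)$, let $\bar h^k$ be its conditional mean, and put $\xi_k=h^k-\bar h^k$.

**Lemma 3.** *In either case (i) or case (ii) of Assumption 2, we have $\mathbb E\|\xi_k\|^2\le G_y^2$. There is also $t_k\ge0$ with $\mathbb Et_k\le\frac32\beta G_y^2$ such that, for all $v\in Y$,*

$$
\mathcal L(x^k,v)-\mathcal L(x^k,y^{k+1})\le\frac{\|v-y^k\|^2-\|v-y^{k+1}\|^2}{2\beta}-\frac\mu2\|v-y^k\|^2+\langle\xi_k,v-y^k\rangle+t_k .
$$

*Proof.* The variance bound is immediate. The left side equals $g(x^k,y^{k+1})-g(x^k,v)$, and strong convexity gives

$$
g(x^k,y^k)-g(x^k,v)\le\langle\bar h^k,y^k-v\rangle-\frac\mu2\|v-y^k\|^2. \tag{16}
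$$

In case (i), $g(x^k,\cdot)$ is $G_y$-Lipschitz on $Y$, so $g(x^k,y^{k+1})-g(x^k,y^k)\le\beta G_y\|h^k\|$. Adding (16) and using (8) gives the claim with $t_k=\frac\beta2\|h^k\|^2+\beta G_y\|h^k\|$.

In case (ii), put $z=y^{k+1}-y^k$. By smoothness and (16), the left side is at most

$$
\langle h^k,y^{k+1}-v\rangle+\langle\xi_k,v-y^k\rangle-\langle\xi_k,z\rangle+\frac{L_g}2\|z\|^2-\frac\mu2\|v-y^k\|^2 .
$$

Use (7), the bound $-\langle\xi_k,z\rangle\le\beta\|\xi_k\|^2+\|z\|^2/(4\beta)$, and $L_g/2\le1/(4\beta)$. The claim follows with $t_k=\beta\|\xi_k\|^2$. ∎

### A.2 Min-Max Proofs

#### A.2.1 Proof of Theorem 1

Take $(u^k,v^k)=(x^k,y^{k+1})$. Let $p^k=h_f(x^k,v^k)$, and let $\zeta_k$ be its deviation from its conditional mean. Weak convexity gives

$$
\ell_k-\mathcal L(u,v^k)\le\langle p^k,x^k-u\rangle+\langle\zeta_k,u-x^k\rangle+\frac\rho2\|x^k-u\|^2 .
$$

Also $\rho\|x^{k+1}-x^k\|^2\le\alpha\|p^k\|^2$. By (8), inequality (9) holds with $n_k=2\alpha\|p^k\|^2$, and $\mathbb En_k\le2\alpha G_x^2$.

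*Part (a).* By Lemma 3, inequality (15) holds with $A=1/(2\beta)$, $\nu=\mu-\lambda/\beta$ and $s_k=t_k$. The coupling condition and (5) give $\beta\mu\ge(1+\eta)\lambda$. Hence $\nu>0$ and $\lambda/\nu\le\beta/\eta$.

By (6),

$$
P_0(v)\le-\frac\mu2\|v-y^*(x^0)\|^2+\frac\lambda{2\beta}\|v-y^0\|^2 .
$$

The right side is a quadratic with Hessian $-\nu I$. Its unconstrained maximum is

$$
R_0=\frac{\lambda}{\beta\nu}\cdot\frac\mu2\|y^0-y^*(x^0)\|^2\le\frac{\Delta_g}\eta .
$$

Lemma 2 applies with $e_k\le2\beta G_y^2/\eta$. Since $Q_k\le P_k$, it follows from (14) that

$$
B\le\frac1\eta\Big[\Delta_0+2\lambda K\big(\alpha G_x^2+\beta G_y^2\big)\Big].
$$

Substitute this into (10) and use $\rho/\lambda\le2/\alpha$.

*Part (b).* Take $\eta=1$, $A=1/(2\beta)$ and $\nu=\lambda/\beta$. Since $\|v-y^k\|\le D$, Lemma 3 gives (15) with $s_k=t_k+\lambda D^2/\beta$. Since $Q_0\le0$, we may take $w^0=y^0$ and $R_0=\lambda D^2/\beta$. Thus

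$$
B\le\Delta+\frac{\lambda D^2}\beta+\lambda K\Big(2\alpha G_x^2+2\beta G_y^2+\frac{\lambda D^2}\beta\Big).
$$

Substitute this into (10), and use (5) and $1/K\le\alpha\rho$. ∎

#### A.2.2 Proof of Theorem 2

Take $\eta=1$ and $(u^k,v^k)=(x^k,y^k)$. As above, (9) holds with $\mathbb En_k\le2\alpha G_x^2$. Define

$$
H_k(v)=\sum_{j<k}\lambda(1-\lambda)^{k-1-j}\Big[\langle h^j,y^j-v\rangle-\frac\mu4\|y^j-v\|^2\Big].
$$

Strong convexity and the gradient bound imply $\mu D\le2G_y$. By (4) and Young's inequality, the sum of the brackets over any interval is therefore at most $C\Lambda G_y^2/\mu$. The weights increase with $j$ and are at most $\lambda$, so summation by parts gives

$$
H_k(v)\le C\lambda\Lambda G_y^2/\mu\qquad\text{for all }v\in Y .
$$

By (6) and (16), the functions $P_k=Q_k-H_k$ satisfy (13) with $\nu=\mu/2$ and $s_k=0$. The initial bound holds with $R_0=0$ and $w^0=y^*(x^0)$. Lemma 2 then bounds $\sup_vP_k(v)$ by a random variable of mean at most $\lambda G_y^2/\mu$.

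Adding the bound on $H_k$, we can apply Lemma 1 with $\mathbb ER_k\le C\lambda\Lambda G_y^2/\mu$. Hence

$$
B\le\Delta+2\lambda K\alpha G_x^2+C(1+\lambda K)\lambda\Lambda G_y^2/\mu ,
$$

and (10) and (5) finish the proof. ∎

### A.3 Bi-level Proof

#### A.3.1 Proof of Theorem 3

Take $\eta=1$ and $(u^k,v^k)=(x^{k+1},y^{k+1})$. The step-size conditions give

$$
\beta\mu\le\frac12,\qquad\alpha\rho\le\frac1{16},\qquad\frac29\beta\mu\le\lambda\le\frac14\beta\mu .
$$

Put $a_k=x^{k+1}-x^k$, and define

$$
S=\sum_{k<K}\frac{\mathbb E\|a_k\|^2}{8\alpha},\qquad Z=\sum_{k<K}\mathbb E\|y^{k+1}-y^*(x^k)\|^2 .
$$

**Upper level.** Write $h_f(x^k,v^k)=\nabla_x\mathcal L(x^k,v^k)+d_k+\zeta_k$, where $d_k$ is the bias and $\zeta_k$ has conditional mean zero. By smoothness and weak convexity,

$$
\ell_k-\mathcal L(u,v^k)\le\langle\nabla_x\mathcal L(x^k,v^k),x^{k+1}-u\rangle+\frac{\|a_k\|^2}{8\alpha}+\frac\rho4\|x^k-u\|^2 .
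$$

Apply (7) together with

$$
\langle d_k,u-x^k\rangle\le\frac\rho4\|x^k-u\|^2+\frac{\|d_k\|^2}\rho,\qquad
-\langle d_k+\zeta_k,a_k\rangle\le2\alpha\|d_k+\zeta_k\|^2+\frac{\|a_k\|^2}{8\alpha}.
$$

This gives (9) with $n_k=\|d_k\|^2/\rho+2\alpha\|d_k+\zeta_k\|^2-\|a_k\|^2/(4\alpha)$. By Assumption 3,

$$
\sum_{k<K}\mathbb En_k\le\frac{4\delta^2}\rho Z+K\Big(2\alpha\sigma_x^2+\frac{4b^2}\rho\Big)-2S. \tag{17}
$$

**Lower level.** The proof of Lemma 3 uses only $g$, so case (ii) applies with $G_y=\sigma_y$. Replacing $x^k$ by $x^{k+1}$ on its left side adds at most

$$
L_g\|a_k\|\,\|v-y^{k+1}\|\le\frac{\|a_k\|^2}{8\alpha}+\frac\mu8\|v-y^{k+1}\|^2 ,
$$

because $2\alpha L_g^2\le\mu/8$. Set $A=\frac1{2\beta}-\frac\mu8$. Then $A\ge\frac7{16\beta}$, so $\mu/11\le\lambda A\le\mu/8$. Hence (15) holds with $\nu=\mu/2$ and $s_k=t_k+\|a_k\|^2/(8\alpha)$.

By (6), the initial bound in Lemma 2 holds with $w^0=y^*(x^0)$ and $R_0=\frac\mu4\|y^0-y^*(x^0)\|^2\le\Delta_g$. The lemma gives $\mathbb ER_k\ge0$ for all $k$, and

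$$
\mathcal R:=\mathbb E\Big[R_K+\lambda\sum_{k<K}R_k\Big]\le\Delta_g+2\lambda K\beta\sigma_y^2+\lambda S. \tag{18}
$$

**The term in $\delta$.** Let $v=y^*(x^k)$. By optimality, $\langle\nabla_yg(x^k,v),y-v\rangle\ge0$ for all $y\in Y$. Strong convexity then gives, for all $u\in X$ and $y\in Y$,

$$
g(u,y)\ge g(u,v)-L_g\|u-x^k\|\,\|y-v\|+\frac\mu2\|y-v\|^2\ge g(u,v)-\frac{L_g^2}{2\mu}\|u-x^k\|^2 .
$$

Thus $F(u)-\mathcal L(u,v)\le\frac{L_g^2}{2\mu}\|u-x^k\|^2$. Since $\bar\ell_{k+1}\le\int F\,d\pi_{k+1}$, the bound $P_{k+1}(v)\le R_{k+1}$ yields

$$
\frac\mu{11}\|y^{k+1}-v\|^2\le R_{k+1}-Q_{k+1}(v)\le R_{k+1}+\frac{L_g^2}{2\mu}\big(W_k+\lambda\|a_k\|^2\big).
$$

Multiply by $\lambda$, take expectations and sum. Using $\frac{L_g^2}{2\mu}\le\frac1{8\alpha}$ and the first inequality in (10), we get

$$
\frac\mu{11}\lambda Z\le\mathcal R+\lambda S+\frac{L_g^2}{\mu\rho}B .
$$

Because $\rho\mu\ge90\,\delta(L_g+\delta)$ and $B\ge0$, it follows that

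$$
\frac{4\delta^2}\rho\lambda Z\le\frac12(\mathcal R+\lambda S)+\frac12B. \tag{19}
$$

**Conclusion.** Insert (17) and (19) into the definition of $B$:

$$
\frac B2\le\Delta+\frac32(\mathcal R-\lambda S)+\lambda K\Big(2\alpha\sigma_x^2+\frac{4b^2}\rho\Big).
$$

By (18), $B\le3\Delta_0+\lambda K\big(4\alpha\sigma_x^2+6\beta\sigma_y^2+8b^2/\rho\big)$. The theorem follows from (10) and (5). ∎

### A.4 Lower Bound Proofs

#### A.4.1 Proof of Theorem 4

Let $x$ and $y$ be scalars, and put $w=\sqrt{\mu/\rho}\,y$. Take

$$
f=\rho\Big(-\frac{x^2}2+2xw-\frac{w^2}2\Big),\qquad|x|\le1,\quad|w|\le2 .
$$

Then $F(x)=\frac32\rho x^2$ and $\nabla M(x)=\frac65\rho x$. For $a=\alpha\rho\le1$, iteration (2) becomes

$$
w^+=w+\tau a(2x-w),\qquad x^+=\Pi_{[-1,1]}\big(x+a(x-2w^+)\big).
$$

When the projection is inactive, $z=(x,w)$ satisfies

$$
z^+=\big(I+aJ+O(a^2)\big)z,\qquad J=\begin{pmatrix}1&-2\\2\tau&-\tau\end{pmatrix}.
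$$

The matrix $J$ has trace $1-\tau>0$ and determinant $3\tau>0$. Hence there is a positive definite $P$ with $J^\top P+PJ=I$. Let $E(z)=z^\top Pz$. For small $a$, there are $c_1,c_2>0$ depending only on $\tau$ with the following properties:

- If the projection is inactive and $z\ne0$, then $\log E$ increases by at least $c_1a$.
- If it is active, then $|x^+|=1$ and $\|z^+-z\|=O(a)$, so $\log E$ decreases by at most $c_2a$.

Since $E$ is bounded on the domain, the fraction of active steps has lower limit at least $c_1/(c_1+c_2)$. After each active step, $|\nabla M|=6\rho/5$. ∎

#### A.4.2 Proof of Theorem 5

**A normalized instance.** Let $X=[0,1]^T$, and let $Y$ be the unit ball of $\mathbb R^T$. With the convention $x_0=1$, define $d(x)\in\mathbb R^T$ by $d_j=x_{j-1}-x_j$, and put

$$
f(x,y)=\langle y,d(x)\rangle-\frac12\|y\|^2-\|x\|^2 .
$$

This function is $2$-weakly convex in $x$ and $1$-strongly concave in $y$. From the origin, $\Delta_0\le T+1$. Moreover, $\|\nabla_xf\|^2\le16T$ and $\|\nabla_yf\|^2\le4T$ on the domain.

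**The gradient is large while $x_T=0$.** The maximizer is $y^*=\theta d$, where $\theta=\min\{1,1/\|d\|\}$. With the convention $x_{T+1}=0$, Danskin's theorem gives

$$
-\partial_jF(x)\ge\theta\,(x_{j-1}+x_{j+1})\qquad(1\le j\le T).
$$

Let $q$ be $\nabla F(x)$ plus any element of the normal cone of $X$ at $x$. If $x_j<1$, the normal component in coordinate $j$ is nonpositive, so $|q_j|\ge\theta(x_{j-1}+x_{j+1})$. We claim that $\|q\|\ge1$ whenever $x_T<1$.

- If $\theta=1$, the first index $j$ with $x_j<1$ has $x_{j-1}=1$, so $|q_j|\ge1$.
- If $\theta<1$, assign each nonzero $d_j$ to the smaller of $x_{j-1}$ and $x_j$. That coordinate is below $1$, and the other one is at least $|d_j|$. Summing gives $\|q\|^2\ge\theta^2\|d\|^2=1$.

Now let $x_T=0$. The vector $\nabla M(x)=4(x-\hat x)$ is such a $q$ at $\hat x$. Either $\hat x_T<1$ and the claim applies, or $\hat x_T=1$ and $\|\nabla M(x)\|\ge4$. In both cases $\|\nabla M(x)\|\ge1$.

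**The oracle.** Order the coordinates as $y_1,x_1,y_2,x_2,\dots,y_T,x_T$. Suppose the last nonzero coordinate of a query has position $i$, with $i=0$ at the origin. Then the gradient vanishes beyond position $i+1$, and its entry at position $i+1$ has magnitude at most $1$.

The oracle multiplies that entry by $\mathrm{Bernoulli}(p)/p$, where $p=p_x$ for an $x$-coordinate and $p=p_y$ for a $y$-coordinate. It is unbiased, and the variances of its two blocks are at most $1/p_x$ and $1/p_y$.

A zero-respecting algorithm needs $T$ successes of each kind before $x_T$ can be nonzero. By Markov's inequality, after at most $T/(4\min\{p_x,p_y\})$ calls its output has $x_T=0$ with probability at least $3/4$.

**Scaling.** Let $s=8\epsilon^2/\rho$. Use the function $s\,f\big(\rho x/(4\epsilon),\sqrt{\mu/s}\,y\big)$ on the correspondingly scaled domains, with

$$
T=\Big\lfloor\frac{\bar\Delta}{2s}\Big\rfloor\ge1,\qquad p_x=\frac{8\epsilon^2}{G_x^2}\le1,\qquad p_y=\frac{2s\mu}{G_y^2}\le1 .
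$$

The scaled problem has moduli $\rho$ and $\mu$. It satisfies $\Delta_0\le2sT\le\bar\Delta$ and $D^2=4s/\mu=32\epsilon^2/(\rho\mu)$. The second moments of the two oracle blocks are at most

$$
4\epsilon^2\Big(16T+\frac1{p_x}\Big)\le G_x^2,\qquad s\mu\Big(4T+\frac1{p_y}\Big)\le G_y^2 .
$$

Scaling multiplies $\nabla M$ by $2\epsilon$. Within the above number of calls, the output therefore has $\mathbb E\|\nabla M\|^2\ge3\epsilon^2$. Substituting the values of $T$, $p_x$ and $p_y$ gives the stated bound. ∎
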